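# Alignment at Every Local Minimum of Teacher-student ReLU Networks of Any Width and Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

ReLU networks of finite width are observed to align with their teacher during training. For the unregularized Gaussian population loss, alignment at all local minima is known for two-layer, bias-free students with non-negative output weights. We remove all three restrictions. At every local minimum, a ReLU student of any width and depth, with weights of any sign, depends on the input only through the subspace used by the teacher. The teacher may be any square-integrable function if the student has biases, and any continuous homogeneous function if it has none. For one teacher neuron, it follows that every differentiable local minimum of a bias-free deep network computes either the teacher or zero. The proofs rest on partial differential equations satisfied by the loss as a function of the first layer. We also show that alignment of positive two-layer students with one teacher neuron holds for every positive input density with finite second moment in the plane, and can fail in dimension three.

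## 1 Introduction

In the kernel regime, a very wide network fits its data while its neurons hardly move (Jacot et al., 2018). Narrower networks behave differently: when a teacher network generates the labels, the student neurons turn toward the teacher neurons. The paper *Analysis of Alignment Phenomenon in Simple Teacher-student Networks with Finite Width* (Anonymous, 2021) proposed to explain this through the loss landscape. It considers one teacher neuron, Gaussian inputs in the plane, and $m$ student neurons with unit output weights. It proves that all stationary points are aligned when $m\le2$, and reduces general $m$ to two conjectures.

Zimmermann et al. (2026) later proved that, in every dimension, the neurons of a bias-free two-layer student lie in the span of the teacher neurons at each local minimum *with non-negative output weights*. Such a student computes a convex function. Ordinary networks have signed weights, biases and several layers, which leads to our question: *Is every local minimum of a general ReLU network aligned with the teacher?*

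We prove that it is, without regularization and without any condition on width, depth or the value of the loss.

- **Without biases** (Theorem 4.1), every local minimum is aligned, for every continuous homogeneous teacher. This includes all bias-free deep ReLU teachers.
- **With biases** (Theorem 5.1), every local minimum is aligned, for every square-integrable teacher.
- **For one teacher neuron** (Theorem 4.4), bias-free two-layer students with arbitrary fixed output weights have no spurious local minima. At any depth, a differentiable local minimum computes the teacher or zero.

These results concern Gaussian inputs. In the planar model of Anonymous (2021), we prove alignment of all stationary points for every $m$ without the Gaussian assumption (Theorem 3.1). That assumption cannot simply be dropped in dimension three (Proposition 6.1).

The main idea is to deform the first layer by input transformations that leave the teacher unchanged. Along these deformations the loss solves an elliptic equation, or the heat equation if biases are present. At a local minimum the maximum principle forces it to be constant. We then show that a piecewise linear student can achieve this only by ignoring the irrelevant directions.

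### 1.1 Related works

The closest result is the theorem of Zimmermann et al. (2026) quoted above, which follows from Theorem 4.1 and Observation 2.1. They also show that planar Gaussian stationary points with positive output weights have at most twice as many directions as the teacher has neurons. Together with the case $m=2$, this settles the planar Gaussian problem of Anonymous (2021). Li et al. (2026) classify the stationary points for two students and two unit teacher neurons at an angle of at most $\pi/2$. Larger teachers admit spurious minima (Safran and Shamir, 2018), so alignment does not imply optimality in general. Xu and Du (2023) prove convergence to a single teacher neuron from small random initialization, with unit output weights.

Another line of work obtains alignment from weight decay. Mousavi-Hosseini et al. (2023) do so for two-layer networks trained by SGD. Tsikouras et al. (2025) treat second-order stationary points of smooth networks of any depth, with trainable biases and a small positive penalty. They use Stein's lemma to relate first derivatives in the weights to second derivatives in the biases, and the heat equation in Section 5 is a form of that identity. Their conclusion comes from the penalty, which is absent here.

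Maximum principles were used for the landscapes of specially designed activations by Panigrahy et al. (2018). We also use three classical tools: the sign-change criterion of Karlin and Novikoff (1963), the axially symmetric potential equation of Weinstein (1953), and the independence of iterated integrals (Chen, 1977; Deneufchâtel et al., 2011). We prove the versions that we need.

## 2 Preliminaries

Let $d\ge2$ and $\sigma(t)=\max\{t,0\}$. A map is *piecewise linear* (PL) if it is continuous and is affine on each of finitely many full-dimensional convex polyhedra that cover its domain and have disjoint interiors. PL maps are Lipschitz and closed under composition. A map $g$ is *homogeneous of degree $n$* if $g(\lambda x)=\lambda^ng(x)$ for all $\lambda>0$. The degree is one unless stated otherwise.

The teacher is a square-integrable function $f:\mathbb R^d\to\mathbb R^p$ with $f(x)=f(\Pi x)$, where $\Pi$ is the orthogonal projection onto a subspace $V$. For a teacher network, $V$ is the span of its first-layer weights. For a student $F$, the residual and the loss are
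$$R=F-f,\qquad L=\tfrac12\,\mathbb E\|R(x)\|^2 .$$
Except in Theorem 3.1 and Proposition 6.1, $x\sim\mathcal N(0,I)$. A nonsingular covariance can be absorbed into the first layer.

We consider two kinds of student, both with first layer $W\in\mathbb R^{m\times d}$:

- *Without biases:* $F(x)=G(Wx)$, where $G$ is PL and homogeneous. The parameter is $W$.
- *With biases:* $F(x)=a\,G(Wx+c)$, where $G$ is PL. The parameters are $W$, $c\in\mathbb R^m$ and $a\in\mathbb R$.

The map $G$ contains everything after the first affine map, such as ReLU or leaky ReLU layers, max pooling and skip connections. We hold $G$ fixed, which only weakens the hypothesis of local minimality. Indeed, a local minimum over all the weights of a network is a local minimum in our sense, with $a$ rescaling its affine output layer.

The student is *aligned* if $F(x)=F(\Pi x)$ for all $x$. Equivalently, replacing $W$ by $W\Pi$ does not change $F$. With signed weights, two neurons can cancel in an arbitrary direction even at zero loss, so the definition must refer to the function. In two layers, cancellation is the only obstacle to alignment of the individual neurons.

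**Observation 2.1.** *Let $F(x)=\sum_i a_i\sigma(w_i\cdot x+c_i)$, plus any affine function, be aligned, and let $w_i\ne0$. Then $w_i\in V$, unless $\sum_j a_j\|w_j\|=0$, where the sum runs over the neurons with the same kink hyperplane as neuron $i$.*

Indeed, at a generic point of that hyperplane, the gradient of $F$ jumps by this sum times a unit normal, and all gradients of $F$ lie in $V$.

We use two reductions throughout.

- **(R1)** A parameter close enough to a local minimum, and with the same loss, is itself a local minimum.
- **(R2)** To prove alignment, it suffices to show that $F$ is constant along each unit vector $e\perp V$. Given $e$, we write $x=(z,y)\in\mathbb R^k\times\mathbb R$, with $k=d-1$ and $y=e\cdot x$. Then $f=f(z)$.

We also use the strong maximum principles (Evans, 2010, §§6.4.2 and 2.3.3). A smooth solution of $\Delta u+\beta\cdot\nabla u=0$ in a ball, with $\beta$ smooth and bounded, is constant if it attains its minimum inside. If a solution of the heat equation on an open space-time rectangle attains its minimum at time $\tau_0$, it is constant on the part of the rectangle where $\tau\le\tau_0$.

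## 3 The basic case

We begin with the planar model of Anonymous (2021): $f(x)=\sigma(w_0\cdot x)$ with $w_0\neq0$, and $F(x)=\sum_{i=1}^m\sigma(w_i\cdot x)$. The gradient in every nonzero $w_i$ vanishes exactly when
$$\mathbb E\big[R(x)\,x\,\mathbf 1\{w_i\cdot x>0\}\big]=0,\qquad i=1,\dots,m.\tag{1}$$

**Theorem 3.1.** *Let $x\in\mathbb R^2$ have a positive density and a finite second moment. If (1) holds and some $w_i$ is nonzero, then every $w_i$ is a non-negative multiple of $w_0$, and $\sum_{i=1}^m w_i=w_0$.*

*Proof.* By (1), $\mathbb E[RF]=0$, so $\mathbb E R^2=-\mathbb E[Rf]$. We show that $\mathbb E[Rf]\ge0$. Then $F=f$, and evaluating on $w_0^\perp$ and at $\pm w_0$ gives the theorem.

Fix a nonzero student weight $w$. If $w$ is a positive multiple of $w_0$, then (1) gives $\mathbb E[Rf]=0$. It cannot be a negative multiple, since then $\mathbb E[R\,\sigma(w\cdot x)]=\mathbb E[F\sigma(w\cdot x)]>0$. So assume that $w$ and $w_0$ are linearly independent.

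On the half-plane $S=\{w_0\cdot x>0\}$, put $t=(w\cdot x)/(w_0\cdot x)$. There $F(x)=(w_0\cdot x)\tilde F(t)$ with $\tilde F$ convex. The measure
$$\lambda(B)=\mathbb E\big[(w_0\cdot x)^2\,\mathbf 1\{x\in S,\ t\in B\}\big]$$
has full support, no atoms and a finite second moment. Define $\delta(t)=1$ for $t\le0$ and $\delta(t)=\kappa_0+\kappa_1t$ for $t>0$. Choose $\kappa_0,\kappa_1$ so that
$$\int\delta\,d\lambda=\int t\,\delta\,d\lambda=0.\tag{2}$$
This is possible because the Gram matrix of $1$ and $t$ on $(0,\infty)$ is invertible.

By (2), $\int_{t>0}\delta\,d\lambda<0<\int_{t>0}t\delta\,d\lambda$, so $\delta$ vanishes at some $t_0>0$. Again by (2),
$$\kappa_1\int_{t>0}(t-t_0)^2d\lambda=\int_{t<0}(t_0-t)\,d\lambda>0 .$$
Thus $\kappa_1>0>\kappa_0$. Let $\ell$ be the affine function that agrees with $\tilde F$ at $0$ and $t_0$. Convexity gives $\delta\,(\tilde F-\ell)\ge0$, and hence $\int\delta\tilde F\,d\lambda\ge0$.

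Now set
$$D(x)=f(x)-\mathbf 1\{w\cdot x>0\}\,\big((1-\kappa_0)w_0-\kappa_1w\big)\cdot x .$$
On $S$ we have $D=(w_0\cdot x)\delta(t)$. Off $S$, both $D$ and $F$ are non-negative. Therefore $\mathbb E[DF]\ge0$ and $\mathbb E[Df]=0$. By (1), $\mathbb E[Rf]=\mathbb E[RD]\ge0$. ∎

This argument relies on the convexity of $F$, which is lost for signed or deep students.

## 4 Special case: students without biases

### 4.1 Alignment with a homogeneous teacher

**Theorem 4.1.** *Let the teacher be continuous and homogeneous. Then a student without biases is aligned at every local minimum of $L$.*

In the coordinates of (R2), define
$$T_{b,s}(z,y)=(z,\ b\cdot z+sy),\qquad b\in\mathbb R^k,\ s>0 .$$
For a Borel function $\psi$ that is homogeneous of degree two and bounded on the unit sphere, put $J_\psi(b,s)=\mathbb E\,\psi(T_{b,s}x)$. The proof uses the following two lemmas, which are proved in Appendix A.

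**Lemma 4.2** (maximum principle lemma). *The function $A\mapsto\mathbb E\,\psi(Ax)$ is real analytic on the invertible matrices, and*
$$\Big(\Delta_b+\partial_s^2-\frac ds\,\partial_s\Big)J_\psi=0 .\tag{3}$$
*If $J_\psi$ has a local minimum, then it is constant on $\mathbb R^k\times(0,\infty)$.*

**Lemma 4.3** (inversion lemma). *If moreover $\psi$ is continuous and non-negative and $J_\psi$ is constant, then $\psi(z,t)+\psi(-z,-t)$ does not depend on $t$.*

*Proof of Theorem 4.1.* Take $\psi=\frac12\|R\|^2$. Since $f\circ T_{b,s}=f$, we have
$$L(WT_{b,s})=J_\psi(b,s).$$
So $J_\psi$ has a local minimum at $(0,1)$. By the two lemmas, for each $z$ the curve
$$t\mapsto\big(R(z,t),\,R(-z,-t)\big)\in\mathbb R^{2p}$$
has constant norm. This curve is PL, because $F$ is PL and $f$ does not depend on $t$. A sphere contains no nontrivial segment, so the curve is constant. Hence $F(z,t)$ does not depend on $t$. ∎

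### 4.2 One teacher neuron

Let $f(x)=\sigma(w_0\cdot x)$, normalized so that $\|w_0\|=1$. Let $F(x)=H(\sigma(Wx))$, where $H:\mathbb R^m\to\mathbb R$ is PL and homogeneous and $W$ has rows $w_1,\dots,w_m$. Every fully connected bias-free ReLU network with scalar output has this form.

**Theorem 4.4.** *Let $W$ be a local minimum of $L$.*

1. *There are $\alpha,\beta\in\mathbb R$ with $F(x)=\alpha\,\sigma(w_0\cdot x)+\beta\,\sigma(-w_0\cdot x)$.*
2. *If $L$ is differentiable at $W$, or if $H$ is linear, then $F=f$ or $F=0$.*
3. *If $F(x)=\sum_ia_i\sigma(w_i\cdot x)$ and some $a_i$ is positive, then $F=f$.*

If no $a_i$ is positive, then $F=0$ is optimal. So for every fixed choice of output weights, all local minima of the two-layer loss are global.

*Proof.* Part 1 follows from Theorem 4.1 and homogeneity.

For part 2, we rescale groups of neurons. Let $D_\pm$ be the diagonal $0/1$ matrix that selects the rows with $\pm w_i\cdot w_0>0$, and let $D$ be either of these matrices. Write $H'(h;u)$ for the one-sided derivative of $H$ at $h$ in direction $u$. With $h(x)=\sigma(Wx)$, put
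$$\chi(x)=R(x)\,H'\big(h(x);Dh(x)\big).$$
This Borel function is homogeneous of degree two and bounded on the sphere.

Choose coordinates with $w_0=e_1$, and let $A$ be a matrix with $(Ax)_1=x_1$ for all $x$. By part 1, the first layer $WA$ computes the same function as $W$. By dominated convergence, the right derivative of $\varepsilon\mapsto L((I+\varepsilon D)WA)$ at zero is $\mathbb E\chi(Ax)$. Hence (R1) gives
$$\mathbb E\chi(Ax)\ge0\quad\text{for all such }A\text{ near }I.\tag{4}$$
For $A=I$ the two-sided derivative exists under either hypothesis, so $\mathbb E\chi(x)=0$.

Suppose that $A=\operatorname{diag}(1,s_2,\dots,s_d)$ is near $I$ and $\mathbb E\chi(Ax)=0$. Take $e=e_j$ with $j\ge2$. By (4), $J_{\chi\circ A}$ has a local minimum at $(0,1)$, so it vanishes identically by Lemma 4.2. Thus we may change $s_j$ and keep $\mathbb E\chi(Ax)=0$. Changing one coordinate at a time gives this identity for all $(s_2,\dots,s_d)$ near $(1,\dots,1)$. By analyticity, it holds for all positive $s_2,\dots,s_d$.

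We now let these parameters tend to zero. If $K$ is a Lipschitz constant of $H$, then $H'(h;\cdot)$ is $K$-Lipschitz. Since $H'(h;h)=H(h)$ and $H'(h;0)=0$,
$$|H'(h;Dh)-H(h)|\le K\|Dh-h\|,\qquad |H'(h;Dh)|\le K\|Dh\| .$$
At $x=w_0$ we have $D_+h=h$ and $D_-h=0$, and at $x=-w_0$ the roles are reversed. So $\chi$ is continuous at every point of the line $\mathbb Rw_0$, and dominated convergence gives
$$\chi(w_0)+\chi(-w_0)=0 .$$
For $D_+$ this reads $\alpha(\alpha-1)=0$, and for $D_-$ it reads $\beta^2=0$. This proves part 2.

For part 3, suppose that $a_1>0$ and $F=0$. If $w_1=0$, replacing it by $\varepsilon w_0$ lowers the loss. Otherwise, apply one small rotation to all the rows, so that $w_1$ is not a negative multiple of $w_0$. The student is still zero, so by (R1) we are still at a local minimum. Now $\mathbb E[\sigma(w_1\cdot x)f(x)]>0$, and replacing $w_1$ by $(1+\varepsilon)w_1$ lowers the loss. Both cases contradict local minimality. ∎

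## 5 The general case: students with biases

With biases, equation (3) is no longer available. In exchange we can translate the input, and no homogeneity of the teacher is needed.

**Theorem 5.1.** *Let the teacher be any square-integrable function with $f(x)=f(\Pi x)$. Then a student with biases is aligned at every local minimum of $L$.*

The proof eliminates the teacher and reduces the theorem to the following property of PL maps, proved in Appendix B.

**Lemma 5.2** (rigidity lemma). *Let $F:\mathbb R^k\times\mathbb R\to\mathbb R^p$ be PL and let $z\sim\mathcal N(0,I_k)$. If $\mathbb E\|F(z,t)\|^2$ does not depend on $t$, then $F$ does not depend on $t$.*

*Proof of Theorem 5.1.* In the coordinates of (R2), define
$$g_1(t)=\mathbb E_z\|R(z,t)\|^2,\qquad g_2(t)=\mathbb E_z\langle R(z,t),F(z,t)\rangle .$$
Both functions are continuous and grow at most quadratically. For such a function $g$ and $y\sim\mathcal N(0,1)$,
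$$\mathbb E\,g(\mu+y)=\kappa\ \text{ for all }\mu\text{ near }0\quad\Longrightarrow\quad g\equiv\kappa,\tag{5}$$
because the derivatives in $\mu$ at zero are the Hermite coefficients of $g$, up to normalization.

Replace $W$ by $W+(\sqrt\tau-1)Wee^{\mathsf T}$ and $c$ by $c+\mu We$. The student becomes $F(z,\mu+\sqrt\tau\,y)$, and its loss is
$$U(\mu,\tau)=\tfrac12\,\mathbb E\,g_1(\mu+\sqrt\tau\,y).$$
This function solves $\partial_\tau U=\frac12\partial_\mu^2U$ and has a local minimum at $(0,1)$. By the strong maximum principle, $U(\mu,1)$ is constant for $\mu$ near zero. By (5), $g_1$ is constant.

By (R1), the shifted student $F(z,\mu+y)$ is a local minimum for each small $\mu$. Replacing $a$ by $(1+\varepsilon)a$ and differentiating at $\varepsilon=0$ gives $\mathbb E\,g_2(\mu+y)=0$. By (5), $g_2\equiv0$. Consequently
$$\mathbb E_z\|F(z,t)\|^2=\mathbb E\|f\|^2-g_1(t)+2g_2(t)$$
is constant. Lemma 5.2 and (R2) finish the proof. ∎

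## 6 Limits of alignment

In Theorem 4.1, local minima cannot be replaced by stationary points: Li et al. (2026) exhibit saddles outside the span of two teacher neurons. The homogeneity of the teacher cannot be dropped either. For $f\equiv1$ we may take $V=\{0\}$, but the best student of the form $\sigma(w\cdot x)$ has $w\ne0$.

The next example shows that Theorem 3.1 is special to the plane, and that Theorems 4.1 and 4.4 need an assumption on the input.

**Proposition 6.1.** *Let $w_0,w_1,w_2\in\mathbb R^3$ be linearly independent. There is a smooth positive input density, with all moments finite, for which $(w_1,w_2)$ is a strict local minimum for the student $\sigma(w_1\cdot x)+\sigma(w_2\cdot x)$ and the teacher $\sigma(w_0\cdot x)$.*

*Proof.* Write $\xi_i=w_i\cdot x$ and $\Omega=\{\xi_1\xi_2\ne0\}$. The gradient of the loss at a single input $x\in\Omega$ is
$$\Gamma(x)=R(x)X(x),\qquad X(x)=\big(x\mathbf 1\{\xi_1>0\},\ x\mathbf 1\{\xi_2>0\}\big)\in\mathbb R^6 .$$

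We claim that the vectors $\Gamma(x)$ positively span $\mathbb R^6$. Otherwise some $\zeta=(\zeta_1,\zeta_2)\ne0$ satisfies $R\,(\zeta\cdot X)\ge0$ on $\Omega$. Then $\zeta\cdot X$ vanishes wherever $R$ changes sign in $\Omega$. On $\{\xi_0,\xi_1>0>\xi_2\}$ we have $R=\xi_1-\xi_0$, which forces $\zeta_1\cdot x=\kappa_1(\xi_1-\xi_0)$. In the same way, $\zeta_2\cdot x=\kappa_2(\xi_2-\xi_0)$. In the positive octant, $R$ changes sign across $\xi_0=\xi_1+\xi_2$, where $\zeta\cdot X=-\kappa_1\xi_2-\kappa_2\xi_1$. Hence $\zeta=0$, a contradiction.

Finitely many of the vectors $\Gamma(x)$ therefore positively span, and this property survives small perturbations. So there are finitely many smooth densities $\nu_j$, compactly supported in $\Omega$, such that the vectors $\Gamma_j=\int\Gamma\nu_j$ positively span. Choose $\pi_j>0$ with $\sum_j\pi_j\Gamma_j=0$.

Under $\sum_j\pi_j\nu_j$, the loss is quadratic near $(w_1,w_2)$ and has zero gradient there. Its Hessian $\sum_j\pi_j\int XX^{\mathsf T}\nu_j$ is positive definite, since a null vector would be orthogonal to every $\Gamma_j$.

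Finally, add $\varepsilon$ times the Gaussian density. The Gaussian loss is smooth near $(w_1,w_2)$, as no two of the three vectors are parallel. Adjust the $\pi_j$ by $O(\varepsilon)$ to restore zero gradient. For small $\varepsilon$ the Hessian remains positive definite, and normalizing gives the required density. ∎

## 7 Conclusion

Under Gaussian inputs, alignment at local minima does not depend on the width, the depth or the signs of a ReLU student. It follows from a maximum principle for the first layer and the rigidity of piecewise linear maps.

Our results describe the landscape and do not assert that gradient descent reaches a local minimum. We also leave open whether differentiability can be removed from part 2 of Theorem 4.4 when all layers are trained, and which smooth activations satisfy an analogue of Lemma 5.2.

## Appendix A: Proofs for Section 4

### A.1 Proof of Lemma 4.2

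Integrating the density of $Ax$ in polar coordinates gives
$$\mathbb E\,\psi(Ax)=\frac{c_d}{|\det A|}\int_{S^{d-1}}\psi(\omega)\,\|A^{-1}\omega\|^{-d-2}\,d\omega ,$$
where $c_d$ depends only on $d$. The kernel is analytic in $A$, locally uniformly in $A$ and uniformly in $\omega$. This proves analyticity.

For $A=T_{b,s}$ and $\omega=(z,t)$, the kernel is a constant times $s^{d+1}Q^{-n}$, where
$$Q=s^2\|z\|^2+(t-b\cdot z)^2>0,\qquad n=\tfrac{d+2}{2}.$$
Let $\nabla$ and $\Delta$ act on $(b,s)$. Then
$$\|\nabla Q\|^2=4\|z\|^2Q,\qquad \Delta Q=4\|z\|^2,\qquad \partial_sQ=2s\|z\|^2 .$$
It follows that
$$\Delta Q^{-n}=4n^2\|z\|^2Q^{-n-1},\qquad \partial_sQ^{-n}=-2ns\|z\|^2Q^{-n-1}.$$
The operator $\Delta-\frac ds\partial_s$ annihilates $s^{d+1}$, so the product rule gives
$$\Big(\Delta-\frac ds\partial_s\Big)\big(s^{d+1}Q^{-n}\big)=s^{d+1}\Big(\Delta+\frac{2n}s\partial_s\Big)Q^{-n}=0 .$$
Differentiating under the integral proves (3).

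By the strong maximum principle, $J_\psi$ is constant near any local minimum. By analyticity, it is then constant on the whole half-space. ∎

### A.2 Proof of Lemma 4.3

Put $\Psi(x)=\psi(x)+\psi(-x)$. As $s\to\infty$,
$$s^{-2}J_\psi(0,s)=\mathbb E\,\psi(z/s,y)\longrightarrow\tfrac12\Psi(0,1),$$
so $\Psi(0,1)=0$. Letting $s\to0$ instead shows that $\mathbb E\,\psi(z,b\cdot z)$ is constant in $b$. By homogeneity, so is
$$J_0(b)=\int_{S^{k-1}}\psi(\omega,b\cdot\omega)\,d\omega ,$$
where $d\omega$ is counting measure if $k=1$.

We invert this relation by the Fourier slice argument. Take $u\in C^\infty(S^{k-1})$ and $\eta\in C_c^\infty(0,\infty)$, and extend $\eta$ by zero to $\mathbb R$. Let $\phi$ be the Schwartz function on $\mathbb R^k$ with $\hat\phi(\tau\omega)=u(\omega)\eta(\tau)$ for $\tau\ge0$. Then $\int\phi=0$.

The image of $\phi(b)\,db$ under $b\mapsto b\cdot\omega$ has Fourier transform $u(\omega)\eta(\tau)+u(-\omega)\eta(-\tau)$. Its density is therefore $u(\omega)\check\eta(t)+u(-\omega)\check\eta(-t)$, where $\check\eta$ is the inverse transform of $\eta$. By Fubini's theorem,
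$$0=\int\phi(b)J_0(b)\,db=\int_{S^{k-1}}u(\omega)\int_{\mathbb R}\Psi(\omega,t)\,\check\eta(t)\,dt\,d\omega .$$
The inner integral is continuous in $\omega$, and $u$ is arbitrary. So the inner integral vanishes for all $\omega$ and $\eta$.

Thus the Fourier transform of the tempered distribution $\Psi(\omega,\cdot)$ vanishes on an open half-line with endpoint $0$. Since $\Psi$ is real, it also vanishes on the opposite half-line. It is supported at the origin, so $\Psi(\omega,\cdot)$ is a polynomial.

As $t\to+\infty$, we have $t^{-2}\Psi(\omega,t)=\Psi(\omega/t,1)\to0$, so this polynomial has degree at most one. Being non-negative, it is constant. Homogeneity and continuity extend the conclusion from unit vectors $\omega$ to all $z$. ∎

## Appendix B: Proof of the rigidity lemma

Let $\mathcal Q=\{\alpha t^2+\beta t:\alpha,\beta\in\mathbb R\}$. A *letter* is an element of $\mathcal Q$ with $\alpha\neq0$, and a *word* $\mathbf q$ is a finite sequence of letters. Define entire functions by
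$$I_\emptyset=1,\qquad I_{(q,\mathbf q)}(t)=\int_0^te^{q(s)}I_{\mathbf q}(s)\,ds .$$
Let $\mathcal I$ be the real span of the $I_{\mathbf q}$. Let $\mathcal V$ be the real span of the products $e^qI_{\mathbf q}$ with $q\in\mathcal Q$.

### B.1 Independence of iterated integrals

**Lemma B.1.** *The functions $t^je^{q}I_{\mathbf q}$, for $j\ge0$, $q\in\mathcal Q$ and words $\mathbf q$, are linearly independent on every open interval.*

*Proof.* By analyticity we may work on $\mathbb R$. Let $\mathcal E$ be the ring of finite sums $\sum_{q\in\mathcal Q}u_q(t)e^{q(t)}$ with polynomial coefficients $u_q$. Comparing growth as $t\to+\infty$ shows that this representation is unique.

Suppose there is a nontrivial relation $\sum_{\mathbf q}r_{\mathbf q}I_{\mathbf q}=0$ with $r_{\mathbf q}\in\mathcal E$. Choose one in which the greatest length $n$ of a word with nonzero coefficient is as small as possible. Call the coefficients of the words of length $n$ the *top coefficients*.

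For $q\in\mathcal Q$, applying $\partial_t-q'$ gives another relation, in which each top coefficient $r$ becomes $r'-q'r$. This operator sends $ue^{\tilde q}$ to
$$\big(u'+(\tilde q'-q')u\big)e^{\tilde q}.$$
It lowers the degree of $u$ if $\tilde q=q$, and it is injective in $u$ if $\tilde q\ne q$.

Fix an exponent $q_0$ that occurs in a top coefficient. Repeated use of these operators removes all other exponents from the top coefficients and retains $q_0$. Next multiply by $e^{-q_0}$, and differentiate until the top coefficients are constants $c_{\mathbf q}$, not all zero. We keep the notation $r_{\mathbf q}$ for the other coefficients.

If $n=0$, this is already a contradiction. Otherwise, differentiate once more. The new relation involves only words of length less than $n$, so it is trivial. For each word $\mathbf q$ of length $n-1$, this means
$$r_{\mathbf q}'+\sum_{\text{letters }q}c_{(q,\mathbf q)}\,e^q=0 .$$
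If $ue^q$ is the $e^q$-component of $r_{\mathbf q}$, then $u'+q'u=-c_{(q,\mathbf q)}$. Since $q'$ has degree one, this forces $u=0$ and $c_{(q,\mathbf q)}=0$. So all top coefficients vanish, a contradiction. ∎

### B.2 Gaussian integrals over slices of a polyhedron

Let $\gamma_k$ be the standard Gaussian measure on $\mathbb R^k$, with density $\varphi_k$. A function of $t$ is *piecewise in* a space if $\mathbb R$ can be cut into finitely many intervals, on each of which the function agrees almost everywhere with an element of that space.

**Lemma B.2.** *Let $k\ge0$, let $P\subset\mathbb R^k\times\mathbb R$ be a full-dimensional convex polyhedron, and put $P_t=\{z:(z,t)\in P\}$.*

1. *The function $\gamma_k(P_t)$ is piecewise in $\mathcal I$.*
2. *Let $g(z,t)$ be a polynomial of degree at most $n$, and let $\kappa$ be its coefficient of $t^n$. Then*
$$\int_{P_t}g\,d\gamma_k-\kappa\,t^n\gamma_k(P_t)$$
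*is piecewise in $\sum_{0\le j<n}t^j\mathcal V$.*

*Proof.* We use induction on $k$. For $k=0$, $P$ is an interval and both claims are immediate.

Let $k\ge1$. It suffices to work on the interior $T$ of the projection of $P$ to the $t$-axis. Facets of $P$ on which $t$ is constant lie over endpoints of $T$. Each other facet comes from an inequality
$$\nu_i\cdot z\le\alpha_it+\beta_i,\qquad\|\nu_i\|=1 .$$
Writing $z=(\alpha_it+\beta_i)\nu_i+z'$ with $z'\perp\nu_i$ identifies this facet with a full-dimensional polyhedron $P^i\subset\mathbb R^{k-1}\times\mathbb R$. On it, the outward unit normal times the surface element is $(\nu_i,-\alpha_i)\,dz'\,dt$, and
$$\varphi_k(z)=E_i(t)\,\varphi_{k-1}(z'),\qquad E_i(t)=\varphi_1(\alpha_it+\beta_i).$$

Let $\eta\in C_c^\infty(T)$, and let $X(z,t)$ be a polynomial map into $\mathbb R^k$. Apply the divergence theorem on $P$ to the rapidly decaying fields $\eta(t)\varphi_k(z)\,(0,1)$ and $\eta(t)\varphi_k(z)\,(X,0)$. We obtain, as distributions on $T$,
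$$\frac d{dt}\gamma_k(P_t)=\sum_i\alpha_iE_i(t)\,\gamma_{k-1}(P^i_t),\tag{6}$$
$$\int_{P_t}z\cdot X\,d\gamma_k=\int_{P_t}\operatorname{div}_zX\,d\gamma_k-\sum_iE_i(t)\int_{P^i_t}\nu_i\cdot X\,d\gamma_{k-1}.\tag{7}$$

Only facets with $\alpha_i\ne0$ contribute to (6). For these, $E_i$ is a constant times $e^q$ for a letter $q$. Integrating (6) and using the induction hypothesis proves part 1.

For part 2, we use a further induction on $n$. The case $n=0$ is trivial. For $n\ge1$, write $g=g(0,t)+z\cdot X$ with $\deg X\le n-1$. By part 1, the first summand contributes $\kappa t^n\gamma_k(P_t)$ plus terms of the required form. Every integrand on the right of (7) is a polynomial of degree at most $n-1$, in $(z,t)$ or in $(z',t)$. By the induction hypotheses and part 1, its integral is piecewise in $\sum_{j<n}t^j\mathcal V$. Multiplication by $E_i$ preserves $\mathcal V$, which completes the proof. ∎

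### B.3 Proof of Lemma 5.2

On each linear piece $P$ of $F$, write $F(z,t)=A_Pz+b_Pt+c_P$. The coefficient of $t^2$ in $\|F\|^2$ on $P$ is $\|b_P\|^2$. Summing Lemma B.2 over the pieces gives, for almost every $t$,
$$\mathbb E\|F(z,t)\|^2=t^2B_2(t)+tB_1(t)+B_0(t),\qquad B_2(t)=\sum_P\|b_P\|^2\gamma_k(P_t),$$
where $B_0$, $B_1$ and $B_2$ are piecewise in $\mathcal V$.

The left side is constant, and constants belong to $\mathcal V$. By Lemma B.1, the sum $\mathcal V+t\mathcal V+t^2\mathcal V$ is direct on every interval. Hence $B_2=0$ almost everywhere.

Each $P$ has nonempty interior, so $\gamma_k(P_t)>0$ on some interval of $t$. Therefore $b_P=0$ for every $P$. Since $F$ is continuous, it does not depend on $t$. ∎
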